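# HOW MANY TEAMS ARE WORTH PREPARING? THE WORST-CASE FRONTIER OF CERTIFIED EVALUATION UNDER AN EXACT MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator can minimize the number of prepared teams or the number of observations, but not always both. We determine how far these objectives can conflict for an exact $d$-dimensional mean model under fixed Hoeffding certification, with continuous counts and homogeneous prices. At normalized preparation price $t$, the two separate minima sum to $d(1+t)$. We prove that the worst-case cost per dimension is exactly $(1+\sqrt t)^2$. The upper bound follows from a known exchange argument. Our contribution is the lower bound, which covers every support and every unequal allocation. One sequence of binary character models approaches it at all prices. These models have interactions of unrestricted order; equivalently, they are additive models on affine catalogues. The proof rests on a uniform law for random sets of Walsh characters of fixed density. The spectral moments of the information matrix concentrate simultaneously over all bounded weightings of the teams, including those chosen after seeing the model. Pairwise models on the full cube remain open.

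## 1 Introduction

Two models with eight parameters can have different evaluation costs. Anonymous (2026) shows this for the star and the path on four roles. For the star, eight teams already give the best possible precision. For the path, the cheapest plan uses sixteen, twelve, or eight teams, depending on the preparation price. For complete bipartite models, that paper compares a product design with the lower bound obtained by minimizing preparation and sampling separately.

How close can a better planner come to this lower bound? It may choose any support and any allocation, with full knowledge of the model. We show that the gap can approach a factor of two, and we find its worst-case value at every price.

First, we determine the worst-case preparation frontier under an exact model and the fixed Hoeffding certificate. On the extremal character models, the cheapest plan opens about $(1+1/\sqrt t)d$ teams and uses about $1+\sqrt t$ times the minimum number of observations. The path's three phases become a continuum.

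Second, for random character models of any fixed density, we find the asymptotically optimal average prediction variance as a function of support size. For a uniformly random character model and equal allocations, this gives the whole limiting cost frontier.

Third, we prove the random-matrix law behind both results. Known limit laws for Fourier submatrices choose the rows independently of the columns. A planner chooses the rows after seeing the columns, so we need a law that holds for all choices at once.

## 2 Evaluation Target and Cost

A catalogue has $M$ teams, whose feature vectors $\psi(z)$ span $\mathbb R^d$. The mean score is exactly linear in these features, and sources belong to the catalogue. A *design* $\pi$ is a probability distribution on teams, with support size $s(\pi)$. Define

$$
I(\pi)=\sum_z\pi_z\psi(z)\psi(z)^\top,\qquad v_z=\psi(z)^\top I(\pi)^{-1}\psi(z),\qquad \Gamma=\max_z v_z,\qquad \bar\Gamma=\frac1M\sum_z v_z. \tag{1}
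$$

Singular designs have $\Gamma=\bar\Gamma=\infty$.

We use the cost model of Anonymous (2026). For half-width $\epsilon$ and failure probability $\delta$, put $L=\log(2M/\delta)/(2\epsilon^2)$. With $n_y$ observations of team $y$, the certificate requires every target to have unbiased linear weights $w$ with $\sum_y w_y^2/n_y\le1/L$. By the Gauss–Markov theorem, design $\pi$ then needs $L\Gamma(\pi)$ observations. If an opening costs $\kappa$ and an observation costs $c$, the optimal cost is $cL\,\Phi(t)$, where

$$
\Phi(t)=\min_\pi\{\Gamma(\pi)+t\,s(\pi)\},\qquad t=\kappa/(cL). \tag{2}
$$

Every nonsingular design has $s\ge d$ and $\sum_z\pi_zv_z=d$. Hence $\Phi(t)\ge d(1+t)$.

A *character model* has catalogue $\mathbb F_2^h$ and features $\chi_f(z)=(-1)^{f^\top z}$, for $f$ in a set $\mathcal B$ containing $0$. Here $M=2^h$, $d=|\mathcal B|$, and $\bar\Gamma=\operatorname{tr}I^{-1}\ge d$. Pairwise models on affine catalogues have this form (Anonymous, 2026, Appendix C.2). Conversely, assigning one role to each nonconstant character turns any character model into an additive model on an affine catalogue.

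The *random model of density* $\beta\in(0,1)$ is $\mathcal B=\{0\}\cup\{f:\xi_f=1\}$, where the $\xi_f$ are independent Bernoulli$(\beta)$ variables.

## 3 How Expensive Can Sharing Be?

### 3.1 A sharp worst-case frontier

A determinant-maximizing design supplies the upper bound (Mikhalev & Oseledets, 2018; Madan et al., 2019).

**Proposition 1** (Exchange bound; known). *For every model and integer $s\ge d$, some design on at most $s$ teams has $\Gamma\le sd/(s-d+1)$. If $s\le M$, some equal allocation on exactly $s$ teams has $v_z\le sd/(s-d+1)$ at every omitted team.*

**Theorem 2** (Worst-case preparation frontier). *For every $t>0$,*

$$
\sup\frac{\Phi(t)}d=(1+\sqrt t)^2, \tag{3}
$$

*where the supremum is over all finite catalogues and models. There is a sequence of character models, with $d\to\infty$, on which*

$$
\frac d{\Gamma(\pi)}+\frac d{s(\pi)}\le1+o(1) \tag{4}
$$

*uniformly over nonsingular designs. Along this sequence, for each fixed $t>0$, every cheapest design satisfies*

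$$
s/d\to1+1/\sqrt t,\qquad \Gamma/d\to1+\sqrt t. \tag{5}
$$

The two terms in (4) are the sampling and preparation efficiencies. Proposition 1 shows that their sum can always reach one. On the extremal models, no design does asymptotically better. The ratio of (3) to $1+t$ is largest at $t=1$, where the optimal plans compare as follows.

| Model | Teams / $d$ | Observations / $(dL)$ | Cost / $(cLd)$ |
|---|---|---|---|
| Four-role star (Anonymous, 2026) | 1 | 1 | 2 |
| Four-role path (Anonymous, 2026) | 1.5 | 1.457 | 2.957 |
| **Extremal sequence, in the limit** | **2** | **2** | **4** |

At this price, the path's intermediate support saves 1.43% over its two extremes. On our sequence the corresponding gain is an unbounded factor. By (4), $s=d$ forces $\Gamma/d\to\infty$, and $\Gamma=d$ forces $s/d\to\infty$. Appendix C proves the results of this section.

### 3.2 Typical character models

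The extremal sequence comes from random models whose density decreases slowly. At fixed density, we obtain the exact limit for the average variance.

**Theorem 3** (Optimal average variance). *Fix $\beta\in(0,1)$. For the random model of density $\beta$, as $h\to\infty$,*

$$
\max_{d\le s\le M}\left|\max_{\pi:\,s(\pi)\le s}\frac d{\bar\Gamma(\pi)}-\frac{1-d/s}{1-\beta}\right|\longrightarrow0\quad\text{in probability}. \tag{6}
$$

*Equal allocations attain this limit.*

Density $1/2$ gives the uniform distribution on character models. Let $\Phi_{\rm eq}$ denote (2) restricted to designs that are uniform on their support.

**Corollary 4** (Equal-allocation frontier). *For a uniformly random character model and fixed $t>0$, as $h\to\infty$,*

$$
\Phi_{\rm eq}(t)/d\longrightarrow\min\{1+2t,\ (1+\sqrt t)^2\}\quad\text{in probability}. \tag{7}
$$

*The fraction of teams opened by a cheapest equal allocation tends to $1$ for $t<4$ and to $(1+1/\sqrt t)/2$ for $t>4$.*

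The opened fraction therefore jumps from one to three quarters, then decreases continuously toward one half.

## 4 Behind the Frontier: Does Knowing the Model Help?

Let $u_f=\chi_f/\sqrt M\in\mathbb R^M$, and let $F=\sum_f\xi_fu_fu_f^\top$ be the projection onto the sampled characters. Write $\tau=M^{-1}\operatorname{tr}$. A *word of length $k$* is a product

$$
W=D_0FD_1F\cdots FD_k,
$$

where each $D_i$ is diagonal with entries in $[-1,1]$. Let $\overline W$ be its expectation over $F$, with the diagonal matrices held fixed.

**Theorem 5** (Uniform law over weightings). *For fixed $\beta\in(0,1)$ and $k\ge1$, as $h\to\infty$,*

$$
\mathbb E\sup_{D_0,\dots,D_k}\bigl|\tau(W)-\tau(\overline W)\bigr|\longrightarrow0. \tag{8}
$$

The supremum is inside the expectation. Bounded weights tailored to the model thus produce asymptotically the same spectral moments as they would on an independent model.

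A direct union bound is too weak. At density $1/2$ there are only $2^M$ outcomes for $F$, while three weight levels already give $3^M$ diagonal matrices. We instead use an induction on length. If shorter words send most characters to vectors without large coordinates, then the gradient of a longer word can be approximated from a sparse sample of its weights. This gives uniform concentration for the longer word, which in turn rules out large coordinates at that length (Appendix A).

The expectation in (8) still depends on the weights: a subgroup and a random support have different spectra. The next inequality covers every such structure. Let $U$ have columns $u_f$ for $\xi_f=1$.

**Proposition 6** (Variance bound for fixed weights). *Let $D\succeq0$ be a deterministic diagonal matrix with $\operatorname{tr}D\le M$ and at most $s$ nonzero entries, where $1\le s\le M$. For $\lambda>0$, put*

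$$
a=\frac1{\beta M}\,\mathbb E\operatorname{tr}(\lambda+U^\top DU)^{-1}.
$$

*Then*

$$
a\Bigl\{1-\frac{\beta M}s(1-\lambda a)\Bigr\}\ge(1-\beta)(1-\lambda a)^2. \tag{9}
$$

The proof removes one feature at a time and applies Cauchy–Schwarz with weights determined by the teams' mean leverages (Appendix B). Theorem 5 transfers this bound to designs chosen after seeing the model. Taking $\lambda$ small then gives the variance lower bound in Theorem 3.

## 5 Related Work

Anonymous (2026) introduces the cost (2), solves the four-role star and path, and uses $d(1+t)$ as a lower bound for larger catalogues. Determinant maximization supplies our matching designs (Mikhalev & Oseledets, 2018; Madan et al., 2019), and the corresponding average-variance guarantee appears in Avron & Boutsidis (2013). Subset-selection lower bounds and integrality gaps are known for specially constructed vectors with integer multiplicities (Avron & Boutsidis, 2013; Nikolov et al., 2019). Our lower bound allows real weights and holds for character models.

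Sampling discretization asks for two-sided spectral approximation (Bartel et al., 2024). Bartel (2026) determines its worst-case point count up to absolute constants through a trace-variance inequality. Such second-moment bounds do not give (4), because a few large eigenvalues can carry the spectral variance while barely affecting prediction.

The value in (6) is the one suggested by the MANOVA law for random Fourier submatrices and subframes (Farrell, 2011; Anderson & Farrell, 2014; Haikin et al., 2017). Those works do not optimize one index set after observing the other. Uniform statements are available for Haar unitaries, which concentrate at speed $M^2$ (Jekel & Kunnawalkam Elayavalli, 2024). To our knowledge, Theorem 5 is the first such statement for a random Fourier projection.

We borrow two ideas. Controlling a nonlinear function through the complexity of its gradients follows Chatterjee & Dembo (2016) and Eldan (2018), here by way of the Maurey–Pisier inequality (Pisier, 1986). Estimating matrix products from few sampled coordinates appears in Aaronson & Ambainis (2015) and Kong & Valiant (2018).

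## 6 Discussion

A guarantee stated relative to the separate preparation and sampling minima cannot have a universal factor below two, and two is achievable. On the extremal models the gap persists under exhaustive search, so a larger pool of candidate plans cannot remove it. A positive model-error allowance only adds a bias term to the certificate, so our lower bounds remain valid in that setting. The matching upper bounds assume an exact model.

The lower bounds are asymptotic and give no useful rate for small catalogues. They concern fixed linear estimators under the stated certificate. Two questions remain open: the worst-case frontier for pairwise models on the full cube, and whether unequal allocations can improve (7).

## 7 Conclusion

For exact models under fixed Hoeffding certification, the worst-case normalized cost per dimension is $(1+\sqrt t)^2$. Random character models of small density approach this value at every price, even when the support and allocation are chosen with full knowledge of the model.

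## A Proof of the Uniform Law

### A.1 Smoothing

Write $\xi_f$ as a threshold function of an independent standard Gaussian $g_f$. Given $\alpha>0$, choose a $C^1$ function $\varphi:\mathbb R\to[0,1]$ with bounded derivative and $\mathbb E|\varphi(g_f)-\xi_f|\le\alpha$.

Replace $F$ by $\sum_f\varphi(g_f)u_fu_f^\top$. Every factor in a word is a contraction, so the trace-norm inequality shows that $\tau(W)$ changes by at most $kM^{-1}\sum_f|\varphi(g_f)-\xi_f|$. The left side of (8) therefore changes by at most $2k\alpha$.

It suffices to prove (8) for the smoothed matrix, which we call $F$ throughout Appendix A. Constants $C$ depend only on $k$ and $\varphi$.

### A.2 Concentration excludes large coordinates

Let $e_z$ be the coordinate vector of team $z$. Let $\mathcal Y$ consist of the identity and all matrices

$$
Y=\sum_fy_f\,u_fe_{z(f)}^\top,\qquad\text{with }\sum_{f:\,z(f)=z}y_f^2\le1\text{ for every }z,
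$$

where $z(\cdot)$ is any map from characters to teams. These matrices are contractions, since $Y^\top Y=\sum_fy_f^2e_{z(f)}e_{z(f)}^\top$. Taking suprema over words of length $k$, define

$$
A_k=\sup_W\frac1M\sum_f\|Wu_f\|_\infty^2,\qquad \Delta_k=\sup_{W,\;Y\in\mathcal Y}\bigl|\tau((W-\overline W)Y)\bigr|.
$$

Then $A_0=1/M$. We claim that

$$
A_k\le\Delta_k+M^{-1/2}. \tag{10}
$$

First, $\overline W$ is diagonal. The matrix $Z_b=\operatorname{diag}(\chi_b)$ sends $u_f$ to $u_{f+b}$, so $Z_bFZ_b$ has the same law as $F$. Since $Z_b$ commutes with every $D_i$, we have $Z_b\overline WZ_b=\overline W$ for all $b$. Characters separate teams, so every off-diagonal entry vanishes.

Now fix a word $W$. Choose $z(f)$ to maximize $|(Wu_f)_z|$, and put $y_f=(Wu_f)_{z(f)}$. The resulting $Y$ lies in $\mathcal Y$, because $\sum_f(Wu_f)_z^2=\|W^\top e_z\|_2^2\le1$. It satisfies

$$
\tau(WY)=\frac1M\sum_f\|Wu_f\|_\infty^2.
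$$

Since $\overline W$ is a diagonal contraction and $\|u_f\|_\infty=M^{-1/2}$, we also have $|\tau(\overline WY)|\le M^{-1/2}$. This proves (10).

### A.3 Sparse approximation of the gradients

Let $k\ge1$ and $A_{<k}=\max_{i<k}A_i$. Differentiation gives

$$
\frac{\partial}{\partial g_f}\tau(WY)=\frac{\varphi'(g_f)}M\sum_{j=1}^k\gamma_f^{(j)},\qquad
\gamma_f^{(j)}=u_f^\top(D_jF\cdots FD_k)\,Y\,(D_0F\cdots FD_{j-1})u_f. \tag{11}
$$

**Lemma 7** (Gradient net). *Fix $g$, $j$, and $\theta\in[1/M,1]$. There is a set $\mathcal N\subset[-1,1]^M$ with $\log|\mathcal N|\le C\theta M\log M$ such that, for every choice of $D_0,\dots,D_k$ and $Y$, some $\tilde\gamma\in\mathcal N$ satisfies*

$$
\frac1M\sum_f(\gamma_f^{(j)}-\tilde\gamma_f)^2\le C\theta^{-(k+2)}A_{<k}.
$$

*Proof.* Each of the $k+2$ factors $D_0,\dots,D_k,Y$ is a contraction of the form

$$
X=\sum_{l=1}^Mx_l\,b_le_{z(l)}^\top,
$$

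where $|x_l|\le1$ and $(b_l)$ is either the coordinate basis or the character basis.

*Rounding.* Round each $x_l$ toward zero to a multiple of $1/M$. Each factor stays in its class and moves by at most $M^{-1/2}$ in Frobenius norm. Hence $\gamma_f^{(j)}$ moves by at most $(k+2)M^{-1/2}$. This is within the stated error because $A_{<k}\ge1/M$.

*Sampling.* Form $\tilde X$ by keeping each term independently with probability $\theta$ and multiplying the kept terms by $1/\theta$. Use independent samples for different factors. For fixed vectors $p,q$,

$$
\mathbb E\{p^\top(\tilde X-X)q\}^2=(\theta^{-1}-1)\sum_lx_l^2\langle p,b_l\rangle^2q_{z(l)}^2\le\theta^{-1}\|p\|_2^2\|q\|_\infty^2. \tag{12}
$$

If $X$ is diagonal, the same bound holds with $p$ and $q$ exchanged. Moreover,

$$
\begin{aligned}
\mathbb E\|\tilde Xq\|_2^2&=\theta^{-1}\|Xq\|_2^2\le\theta^{-1}\|q\|_2^2,\\
\mathbb E\|\tilde X^\top p\|_2^2&=\|X^\top p\|_2^2+(\theta^{-1}-1)\sum_lx_l^2\langle p,b_l\rangle^2\le\theta^{-1}\|p\|_2^2.
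\end{aligned} \tag{13}
$$

*Order of replacement.* Replace the factors in (11) by their samples, working from the inside outward:

$$
Y,\ D_0,\dots,D_{j-1},\qquad\text{and then}\qquad D_k,\ D_{k-1},\dots,D_j.
$$

Each step changes the product by $p^\top(\tilde X-X)q$, where $p$ and $q$ are independent of $\tilde X$.

In the first group, nothing to the right of $X$ has been replaced. Thus $q=W'u_f$ for a word $W'$ of length less than $k$ that does not depend on $f$. In the second group, $X$ is diagonal and nothing to its left has been replaced, so $p=W'u_f$ for such a word.

In both cases, (13) bounds the expected squared norm of the other vector by $\theta^{-(k+1)}$. By (12), the step has mean square at most $\theta^{-(k+2)}\|W'u_f\|_\infty^2$. Averaging over $f$ and using the triangle inequality, the total mean squared error is at most $(k+2)^2\theta^{-(k+2)}A_{<k}$.

*Counting.* By Markov's inequality, some outcome has at most three times this error and keeps at most $3(k+2)\theta M$ terms. A kept term is specified by its factor, its basis, $l$, $z(l)$, and its rounded coefficient, which gives at most $CM^3$ possibilities. There are consequently at most $\exp(C\theta M\log M)$ such sparse tuples.

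Evaluate the product in (11) on each tuple and clip its coordinates to $[-1,1]$. Clipping cannot increase the error, since $|\gamma_f^{(j)}|\le1$. The resulting vectors form $\mathcal N$. □

### A.4 Closing the induction

We use the Maurey–Pisier inequality (Pisier, 1986). If $\Psi$ is a $C^1$ Lipschitz map from $\mathbb R^M$ to a finite-dimensional normed space, and $g,g'$ are independent standard Gaussian vectors, then

$$
\mathbb E\|\Psi(g)-\mathbb E\Psi(g)\|\le2\,\mathbb E\Bigl\|\sum_fg'_f\,\partial_f\Psi(g)\Bigr\|.
$$

Let $\Psi(g)$ be the function $(D_0,\dots,D_k,Y)\mapsto\tau(WY)$, with the supremum norm. These functions are restrictions of multilinear forms, so they lie in a finite-dimensional space. By (11),

$$
\mathbb E\Delta_k\le2\sum_{j=1}^k\mathbb E\sup_{D_0,\dots,D_k,Y}\frac1M\Bigl|\sum_fg'_f\varphi'(g_f)\gamma_f^{(j)}\Bigr|.
$$

Condition on $g$ and apply Lemma 7. Each member of $\mathcal N$ gives a centered Gaussian of variance at most $C/M$, so their largest absolute value has expectation at most $C\sqrt{\theta\log M}$. Cauchy–Schwarz bounds the contribution of the approximation error by $C(\theta^{-(k+2)}A_{<k})^{1/2}$. Averaging over $g$ yields

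$$
\mathbb E\Delta_k\le C\sqrt{\theta\log M}+C\sqrt{\theta^{-(k+2)}\,\mathbb EA_{<k}}. \tag{14}
$$

Suppose that $\mathbb EA_{<k}\le CM^{-r}$ for some $r\in(0,1]$. This holds for $k=1$ with $r=1$. Taking $\theta=M^{-r/(k+3)}$ in (14) gives

$$
\mathbb E\Delta_k\le CM^{-r/(2k+6)}\sqrt{\log M}.
$$

By (10), the hypothesis then holds for $k+1$ with a smaller positive exponent. Hence $\mathbb E\Delta_k\to0$ for every $k$. Since $\mathcal Y$ contains the identity, Theorem 5 follows. □

## B Proof of the Variance Bound for Fixed Weights

Put $x_f=D^{1/2}u_f$, so that $\sum_fx_fx_f^\top=D$. Define

$$
S=\sum_f\xi_fx_fx_f^\top,\qquad R=(\lambda+S)^{-1},\qquad P=RS=\mathrm{Id}-\lambda R.
$$

Let $R_f$ be $R$ with the $f$th term of $S$ removed, and let $q_f=x_f^\top R_fx_f$. Both are independent of $\xi_f$. The Sherman–Morrison formula gives

$$
P=\sum_f\xi_f\frac{R_fx_fx_f^\top}{1+q_f}. \tag{15}
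$$

The matrices $S$ and $U^\top DU$ have the same nonzero eigenvalues. Therefore

$$
\lambda\operatorname{tr}(\lambda+U^\top DU)^{-1}=\sum_f\xi_f-\operatorname{tr}P=\sum_f\frac{\xi_f}{1+q_f}.
$$

Let $p_z=\mathbb EP_{zz}$. These numbers lie in $[0,1)$ and vanish wherever $D_{zz}=0$. Taking expectations in the last display gives

$$
\sum_f\mathbb E\frac1{1+q_f}=\lambda Ma,\qquad\sum_zp_z=\beta M(1-\lambda a). \tag{16}
$$

Set $T=\operatorname{diag}((1-p_z)^{-1/2})$. Cauchy–Schwarz for the positive definite matrix $R_f$ gives

$$
\frac{|x_f^\top TR_fx_f|}{1+q_f}\le\frac{\sqrt{q_f}\,(x_f^\top TR_fTx_f)^{1/2}}{1+q_f}\le\left(\frac{x_f^\top TR_fTx_f}{1+q_f}\right)^{1/2}.
$$

Compute $\mathbb E\operatorname{tr}(TP)$ from (15), and apply Cauchy–Schwarz again, over both $f$ and the randomness. With (16), this yields

$$
\Bigl(\sum_z\frac{p_z}{\sqrt{1-p_z}}\Bigr)^2\le\beta^2\lambda Ma\sum_fx_f^\top T(\mathbb ER_f)Tx_f. \tag{17}
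$$

Since $R=R_f$ when $\xi_f=0$, we have $(1-\beta)\mathbb ER_f=\mathbb E[(1-\xi_f)R]\preceq\mathbb ER$. Also $\mathbb ER_{zz}=(1-p_z)/\lambda$. The last sum in (17) is therefore at most

$$
\frac{\operatorname{tr}(TDT\,\mathbb ER)}{1-\beta}=\frac{\operatorname{tr}D}{\lambda(1-\beta)}\le\frac M{\lambda(1-\beta)}.
$$

Finally, $p/\sqrt{1-p}$ is convex on $[0,1)$. Apply Jensen's inequality to the left side of (17), on a set of $s$ teams containing the support of $D$. Using (16),

$$
\frac{(\beta M)^2(1-\lambda a)^2}{1-\beta M(1-\lambda a)/s}\le\frac{(\beta M)^2a}{1-\beta}.
$$

The denominator on the left is positive because every $p_z<1$. Rearranging gives (9). □

## C Proofs of the Frontiers

### C.1 The exchange bound

Among lists of $s$ teams, with repetition allowed, choose one that maximizes the determinant of $J=\sum_i\psi(z_i)\psi(z_i)^\top$. This determinant is positive. Append any team $z$, obtaining the matrix $J'$.

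The $s+1$ leverages with respect to $J'$ sum to $d$. Hence the determinants obtained by deleting one entry sum to $(s+1-d)\det J'$. Each of them is at most $\det J$, so

$$
1+\psi(z)^\top J^{-1}\psi(z)=\frac{\det J'}{\det J}\le\frac{s+1}{s+1-d}.
$$

The empirical distribution of the list has $I=J/s$, and thus $v_z\le sd/(s-d+1)$. Maximizing over sets of $s$ distinct teams gives the same bound for each omitted $z$. This proves Proposition 1. □

### C.2 Optimal average variance

*Attainment.* An equal allocation on $s$ teams has $\sum_{z\in\operatorname{supp}\pi}v_z=sd$. The second design in Proposition 1 therefore satisfies

$$
\bar\Gamma\le\frac{sd}M\Bigl(1+\frac{M-s}{s-d+1}\Bigr),\qquad\text{that is,}\qquad\frac d{\bar\Gamma}\ge\frac{1-(d-1)/s}{1-(d-1)/M}.
$$

Since $d/M\to\beta$ in probability, this proves one direction of (6).

*Converse.* Fix $\alpha,\lambda\in(0,1)$ and put $K=\lambda^{-2}$. For diagonal $D$ with entries in $[0,K]$, let

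$$
H(D)=M^{-1}\operatorname{tr}(\lambda+U^\top DU)^{-1},
$$

and let $\overline H(D)$ be its expectation with $D$ held fixed. Approximate $(\lambda+x)^{-1}$ uniformly on $[0,K]$ by polynomials. We have $\operatorname{tr}(U^\top DU)^k=\operatorname{tr}(FD)^k$ for $k\ge1$, while the constant term contributes a multiple of $\operatorname{tr}F$. Theorem 5, applied to $D/K$, gives

$$
\sup_D|H(D)-\overline H(D)|\to0\quad\text{in probability}. \tag{18}
$$

All $o(1)$ terms below are in probability and uniform over designs.

Take any nonsingular design $\pi$, possibly dependent on the model. Write $s=s(\pi)\ge d$ and $a_*=\bar\Gamma(\pi)/d\ge1$. Suppose first that $a_*\le1/\alpha$.

Obtain $D$ from $\operatorname{diag}(M\pi_z)$ by replacing every entry above $K$ with zero. At most $M/K$ entries change. The matrix $I'=U^\top\operatorname{diag}(M\pi_z)U$ is a principal submatrix of $I(\pi)$, and it exceeds $U^\top DU$ by a positive semidefinite matrix of rank at most $M/K$. The resolvents of $I'$ and $U^\top DU$ thus differ by a matrix of rank at most $M/K$ and norm at most $1/\lambda$. Hence

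$$
\bar\Gamma(\pi)\ge\operatorname{tr}(\lambda+I')^{-1}\ge M H(D)-\lambda M.
$$

By (18), the number $a=\overline H(D)/\beta$ satisfies $a\le a_*+\lambda/\beta+o(1)$.

Proposition 6 constrains the deterministic function $\overline H$ at every admissible argument, so it applies to this $D$. Since $\beta M/s=d/s+o(1)$, inequality (9) gives

$$
1-\beta\le a(1-d/s)+2\lambda a+\lambda a^2+o(1)\le a_*(1-d/s)+C_{\alpha,\beta}\lambda+o(1).
$$

Choose $\lambda$ so that $C_{\alpha,\beta}\lambda\le\alpha(1-\beta)$, and divide by $a_*(1-\beta)$. We obtain

$$
\frac d{\bar\Gamma(\pi)}\le\frac{1-d/s}{1-\beta}+\alpha+o(1).
$$

This also holds trivially when $a_*>1/\alpha$. The right side increases with $s$, and $\alpha$ is arbitrary. Theorem 3 follows. □

### C.3 The worst-case frontier

Apply Proposition 1 with $s=d-1+\lceil d/\sqrt t\rceil$. Then $s\le d(1+1/\sqrt t)$ and $\Gamma\le d(1+\sqrt t)$. Every model therefore satisfies $\Phi(t)\le d(1+\sqrt t)^2$.

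For each $n\ge2$, take $\beta=1/n$. By Theorem 3, for large enough $h$ there is a model with $d\ge n$ whose error in (6) is at most $1/n$. Since $\Gamma\ge\bar\Gamma$, each nonsingular design for this model satisfies

$$
\frac d\Gamma+\frac ds\le1+\frac1{n-1}+\frac1n.
$$

This proves (4).

Fix $t>0$ and take a cheapest design. Put $y=\Gamma/d$ and $\sigma=s/d$. Then

$$
(y+t\sigma)\Bigl(\frac1y+\frac1\sigma\Bigr)=(1+\sqrt t)^2+\Bigl(\sqrt{y/\sigma}-\sqrt{t\sigma/y}\Bigr)^2.
$$

On the left, the first factor is at most $(1+\sqrt t)^2$ and the second is at most $1+o(1)$. It follows that $y+t\sigma\to(1+\sqrt t)^2$ and $y/\sigma\to\sqrt t$. These limits give (3) and (5), proving Theorem 2. □

### C.4 Equal allocations at density one half

It suffices to consider any sequence of models along which $d/M\to1/2$ and the error in (6) tends to zero.

Full support gives cost $(1+2t+o(1))d$. For $t>4$, use the equal allocation in Proposition 1 with $s=\lceil(1+1/\sqrt t)d\rceil$. A sampled team has leverage at most one, so $v_z\le s\le sd/(s-d+1)$ for large $d$. The bound of Proposition 1 thus holds at every team, and the cost is at most $\{(1+\sqrt t)^2+o(1)\}d$. This proves the upper bound in (7).

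Conversely, take cheapest equal allocations and pass to a subsequence with $s/d\to\sigma\in[1,2]$. Their ratios $\bar\Gamma/d$ are bounded, so Theorem 3 forces $\sigma>1$ and

$$
\frac{\bar\Gamma}d\ge\frac\sigma{2(\sigma-1)}-o(1).
$$

If $\sigma=2$, the limiting cost per dimension is at least $1+2t$. If $\sigma<2$, averaging over the omitted teams gives

$$
\frac\Gamma d\ge\frac{M\bar\Gamma-sd}{d(M-s)}\ge\frac\sigma{\sigma-1}-o(1).
$$

The limiting cost per dimension is then at least $\sigma/(\sigma-1)+t\sigma\ge(1+\sqrt t)^2$, with equality only at $\sigma=1+1/\sqrt t$. The two branches cross at $t=4$. This proves (7) and the stated limits for the opened fraction. □
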